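\documentclass[a4paper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\key}{\mathsf{K}}
\allowdisplaybreaks
\begin{document}
\title{Secrecy of Sparse Sets of Messages at Shannon Capacity in a Multiple Access Channel with an Unknown Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted $K$-user Gaussian MIMO multiple access channel with average power constraints and independent uniform messages. For each point of the Shannon capacity region and each sublinear function $w$, we construct one scheme that uses no information about the eavesdropper. It hides any set of late slots containing at most $w(\ell)$ of the first $\ell$ slots from every linear Gaussian eavesdropper who satisfies an explicit deficiency condition. She may be noiseless, may choose her channel adaptively, and may see all inputs exactly on any fraction of the time less than one. For nonadaptive eavesdroppers who are noiseless, have one antenna, or know the other users' inputs, the condition is also necessary for secrecy for every $w$, even if the scheme is designed for her channel. An extension of the scheme is secure against every memoryless eavesdropper of the model against whom some scheme is secure. This last result also holds for discrete memoryless channels.
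\end{abstract}

\section{Introduction}
In a multiple access wiretap channel (MAC-WT), independent users transmit to a receiver, Bob, while an eavesdropper, Eve, listens \cite{tekin}. Wiretap coding \cite{wyner} has two drawbacks in this setting. It lowers the rates, and it requires knowledge of the channel of a passive adversary. We ask how much secrecy remains when neither is acceptable.

The rate loss can be removed by protecting a few messages at a time. For one user this is secure multiplex coding \cite{kobayashi}, \cite{hayashi}. Shah and Sharma \cite{shah1} used earlier messages as keys to reach the Shannon capacity region of a two-user MAC while hiding each slot. In \cite{shah2} they extended this to any fixed number of recent slots and to fading. Their schemes start from a wiretap code of positive rate for each user, designed for a known eavesdropper. Their fading theorem assumes that each user is sometimes received more strongly by Bob than by Eve.

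Work on unknown eavesdroppers accepts a rate loss and restricts Eve to a class given in advance. Ozarow and Wyner \cite{ozarow} let her read a known fraction of the symbols. He and Yener \cite{heyener} and He, Khisti and Yener \cite{hky} let her be noiseless and arbitrarily varying. A user then needs a channel whose rank exceeds her number of antennas. Xie and Ulukus \cite{xie} obtain secure degrees of freedom by blind cooperative jamming for almost all fixed gains. Li, Yates and Trappe \cite{li} use bursts and artificial noise against a Rayleigh fading eavesdropper.

We remove both drawbacks together, for a secrecy criterion that covers any prescribed sublinear number of slots. Theorem 2 gives one scheme, at any point of the Shannon region of a Gaussian MIMO MAC, that is secure against every \emph{deficient} eavesdropper. For a noiseless Eve, deficiency for user $k$ means that each partial sum of Bob's signal containing user $k$ escapes her, by some margin, on a positive fraction of the time. The users do not know the margin, the fraction or the times. Theorem 3 shows that deficiency is necessary in four classes of channels, and that ``sublinear'' cannot be improved. For a general noisy multi-antenna Eve we prove only that deficiency is sufficient. If she is memoryless, however, Theorem 4 shows that a single scheme succeeds whenever any scheme does. Theorem 4 also covers the discrete channels of \cite{shah1}.

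The main new tool is a way to generate keys from rare impulses added to ordinary codewords. Occasionally the users happen to send impulses that together are invisible to Eve. Each user later announces the positions of its impulses, mixed with a few positions where it sent none. Bob can separate the two kinds and Eve cannot. The remaining tools are known: public reconciliation \cite{maurer}, privacy amplification \cite{bbcm}, \cite{dodis}, and polynomial pads \cite{wegman}. Theorem 4 borrows the idea of combining a list of all candidate constructions from universal one-way functions \cite{levin}.

Section II describes the model. Section III contains the scheme, the converse and the result for memoryless eavesdroppers. Section IV concludes, and the Appendix proves the key generation lemma.

\section{Multiple Access Wiretap Channel}
User $k\in\{1,\ldots,K\}$ sends $x_k(t)\in\mathbb{R}^{d_k}$ at time $t$. Write $x=(x_1,\ldots,x_K)\in\mathbb{R}^d$. Bob and Eve receive
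\begin{equation}
Y(t)=\bH x(t)+N(t),\qquad Z(t)=G_tx(t)+F_tN'(t),
\end{equation}
where $N(t)$ and $N'(t)$ are independent standard normal vectors, independent over time. The matrix $\bH=[\bH_1\cdots\bH_K]$ is fixed and known, and every $\bH_k\neq0$. Let $h$ be its operator norm. For a set $S$ of users, $\bH_S$ is $\bH$ with the columns of the other users set to zero.

Eve knows the scheme. She chooses $(G_t,F_t)$ as a function of her past observations and private randomness. The matrices may have any number of rows, and $F_t=0$ is allowed. We take $N'(t)\in\mathbb{R}^d$. This loses nothing, since a larger observation splits into a sufficient statistic of this form and independent noise. Her whole view, past and future, is denoted by $\mathbf{Z}$ and includes her randomness.

\textbf{Definition 1}: Slot $\ell=1,2,\ldots$ consists of $\ell$ channel uses. In slot $\ell$, user $k$ has a message $W^{(k)}_\ell$. The messages are independent uniform bit strings. A \emph{scheme of rate} $R=(R_1,\ldots,R_K)$ satisfies the following.
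\begin{enumerate}
\item The length of $W^{(k)}_\ell$ divided by $\ell$ tends to $R_k$.
\item The input of user $k$ in slot $\ell$ depends only on its own messages up to that slot and its private randomness. Its expected energy is at most $\ell P_k$, where $P_k>0$.
\item Bob decodes each slot when it ends, and almost surely errs in only finitely many slots.
\end{enumerate}
There is no feedback, initial key or common randomness.

\textbf{Definition 2}: Let $w\geq1$ be nondecreasing. A finite set $\mathcal{A}$ of slots is \emph{$w$-sparse} if $|\mathcal{A}\cap[1,\ell]|\leq w(\ell)$ for all $\ell$. For a set $\mathcal{D}$ of users, let $W_{\mathcal{A}}$ be their messages in these slots. The set $\mathcal{D}$ is \emph{$w$-secure} if
\begin{equation}
\lim_{\ell\to\infty}\ \sup_{w\text{-sparse }\mathcal{A}\subset(\ell,\infty)}
\big\|P_{W_{\mathcal{A}},\mathbf{Z}}-P_{W_{\mathcal{A}}}P_{\mathbf{Z}}\big\|_{\rm TV}=0. \label{secure}
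\end{equation}

We call $w$ \emph{sublinear} if $w(\ell)=o(\ell)$. If the distance in (\ref{secure}) is $\theta$, then continuity of entropy gives
\begin{equation}
H(W_{\mathcal{A}}|\mathbf{Z})\geq(1-\theta)H(W_{\mathcal{A}})-1. \label{cont}
\end{equation}
So for unbounded $w$, (\ref{secure}) makes the leakage rate of any fixed number of recent slots vanish, as in the collective criteria of \cite{shah1}, \cite{shah2}.

We use the following standard result \cite{cheng}, \cite{gallager}.

\textit{Theorem 1}: The Shannon capacity region $\mathcal{C}$ is the set of $R\geq0$ for which there are covariances $\Sigma_k$ of trace at most $P_k$ with
\[
\sum_{k\in S}R_k\leq\tfrac12\log\det\Big(I+\sum_{k\in S}\bH_k\Sigma_k\bH_k^{T}\Big)\quad\text{for all }S.
\]
For $R$ in the interior of $\mathcal{C}$ there is $c>0$ with the following property. For all large $n$ and any joint law of messages of $\lfloor nR_k\rfloor$ bits, some code of length $n$ has codeword energies at most $n(P_k-c)$ and average error at most $e^{-cn}$. $\square$

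Any law is allowed because the random coding bound is the same for every message tuple.

\section{Achieving the Shannon Region Without Knowing Eve}
To compare Eve with Bob, define
\begin{equation}
q_t(v)=\min\{|f|^2:G_tv+F_tf=0\},
\end{equation}
with $q_t(v)=\infty$ if there is no such $f$. This is twice the divergence, in nats, between Eve's outputs for two inputs that differ by $v$. For a probability vector $\pi$ on sets of users, put
\begin{equation}
\Delta_t(\pi)=\max_{|v|\leq1}\Big[\sum_S\pi_S|\bH_Sv|^2-q_t(v)\Big]\in[0,h^2].
\end{equation}
We write $\Delta_t(S)$ when $\pi$ is the point mass at $S$. Let $\Pi_k$ be the set of probability vectors on the sets $S$ that contain $k$.

\textbf{Definition 3}: Eve is \emph{deficient for user $k$} if, almost surely,
\begin{equation}
\liminf_{T\to\infty}\frac1T\sum_{t\leq T}\Delta_t(\pi)>0\quad\text{for every }\pi\in\Pi_k. \label{def}
\end{equation}

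Two examples show how little this asks.
\begin{itemize}
\item Let $Y=x+N$. Eve sees $x$ exactly on $99\%$ of the channel uses, chosen by her, and sees $0.99x+N'$ on the others. She is deficient.
\item Let $Y=x_1+x_2+N$. Eve sees $x_1+x_2$ exactly in odd slots and $x_1$ exactly in even slots. Either channel, if used throughout, would let her decode user 1. Yet she is deficient for both users.
\end{itemize}

We now state the main theorem.

\textit{Theorem 2}: For every $R\in\mathcal{C}$ and every sublinear $w$ there is a scheme of rate $R$, depending only on $\bH$, the powers, $R$ and $w$, with the following property. For every strategy of Eve, the set of users for which she is deficient is $w$-secure.

The scheme rests on a low-power key layer. The word \emph{view} below includes Eve's private randomness.

\textit{Lemma 1}: For all $\delta,\eta>0$ there are $\kappa,c>0$ such that the following holds for all large $n$. Each user $k$ can generate, independently of the others, a signal $(U_k(t))_{t\leq n}$, a string $\Theta_k$ of at most $\eta n$ bits, and a key $\key_k$ of $\lfloor\kappa n\rfloor$ bits, with three properties.
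\begin{itemize}
\item[(a)] For every set $I$ of times, $\sum_{t\in I}|U(t)|^2$ has mean at most $\eta|I|$. It exceeds $\eta|I|$ with probability at most $2e^{-c|I|}$.
\item[(b)] All keys can be recovered from $(\bH U(t)+N(t))_{t\leq n}$ and the strings, with error probability at most $e^{-cn}$.
\item[(c)] Let Eve observe the input $U$ with any strategy and receive the strings afterwards. Let $V$ be her view, and let
\begin{equation}
\mathcal{G}_k=\Big\{\min_{\pi\in\Pi_k}\sum_{t\leq n}\Delta_t(\pi)\geq\delta n\Big\}. \label{good}
\end{equation}
For each $k$ for which $\mathcal{G}_k$ occurs, replace $\key_k$ by a fresh uniform string. This changes the law of $(V,\key_1,\ldots,\key_K)$ by at most $e^{-cn}$ in total variation.
\end{itemize}
The lemma is proved in the Appendix.

\textit{Proof of Theorem 2}: Choose interior points $R^{(i)}\to R$ of $\mathcal{C}$, and let $c_i$ be the constant of Theorem 1 for $R^{(i)}$. Choose $\eta_i\in(0,1/i]$ so that, for all $k$,
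\begin{equation}
h^2\eta_i\leq c_i/2,\qquad \sqrt{P_k-c_i}+\sqrt{\eta_i}<\sqrt{P_k},\qquad 2\eta_i<\min\{R_k^{(i)},R_k^{(i+1)}\}. \label{eta}
\end{equation}
Apply Lemma 1 with $\delta=1/i$ and $\eta=\eta_i$, and call the key rate $\kappa_i$.

Group the slots into epochs. Epoch $m$ consists of the slots in $(\ell_{m-1},\ell_m]$, where $\ell_m=i_m\ell_{m-1}$. Given thresholds $\lambda_i$, start with $i_1=2$ and $\ell_0=\lambda_2$. Put $i_{m+1}=i_m+1$ if $\ell_m\geq\lambda_{i_m+1}$, and $i_{m+1}=i_m$ otherwise. Then $i_m\to\infty$, and an epoch with $i_m=i$ starts after slot $\lambda_i$. Each requirement below holds for fixed $i$ once $\ell_{m-1}$ is large, and we choose $\lambda_i$ accordingly. Nothing is sent before the first epoch. Epoch $m$ has $n_m\geq\ell_m^2/4$ channel uses.

\textit{Encoding}: In epoch $m$, with $i=i_m$, the input of user $k$ is the sum of two signals. The first is the signal of Lemma 1, of length $n_m$, generated with fresh randomness. The second is, in each slot, a codeword from Theorem 1 at rate $R_k^{(i)}$.

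For $m>1$, the codeword of slot $\ell$ reserves $\lceil\eta_{i_{m-1}}\ell\rceil$ bits for the string $\Theta_k$ of the previous epoch. These bits suffice, since $n_m\geq n_{m-1}$. The remaining bits carry the ciphertext, which is $W_\ell^{(k)}$ XORed with a pad. The rates tend to $R$, and the power constraints follow from (\ref{eta}) and Lemma 1(a).

The pads of the first two epochs are zero. Those of epoch $m+2$ come from the key of epoch $m$. Take a field $\mathbb{F}_{2^g}$, with $g=O(\log\ell_{m+2})$, that has more elements than epoch $m+2$ has message bits. Read the key as the $\lfloor\kappa_in_m/g\rfloor$ coefficients of a polynomial. Each message is padded with the values of this polynomial at points assigned to that message alone.

A $w$-sparse set uses $O(w(\ell_{m+2})\ell_{m+2}/g)$ points in this epoch. Since $\ell_{m+2}\leq(i+2)^2\ell_m$ and $w$ is sublinear, this is at most the number of coefficients. Hence a uniform key gives jointly uniform pads on every $w$-sparse set.

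The messages are uniform and independent of the key layers. Therefore the ciphertexts are uniform and independent of all key layers. In particular, the bits carried by the codewords of a slot are independent of the current key layer. Their law does not depend on the codebooks, and we apply Theorem 1 to that law.

\textit{Decoding}: Bob decodes the codewords of slot $\ell$ while ignoring $U$. Fix $U$ with energy at most $\eta_i\ell$ in this slot. It shifts his Gaussian noise by a vector of squared norm at most $h^2\eta_i\ell$. The likelihood ratio of this shift has second moment at most $e^{h^2\eta_i\ell}$. By the Cauchy--Schwarz inequality, his error probability is at most
\[
\big(e^{-c_i\ell}e^{h^2\eta_i\ell}\big)^{1/2}\leq e^{-c_i\ell/4}.
\]
With Lemma 1(a), the total error probability of this step is at most $\ell^{-2}$.

Bob subtracts the codewords. By the end of epoch $m+1$ he has the strings of epoch $m$, and he applies Lemma 1(b), whose error probability is at most $\ell_m^{-2}$. He can then decrypt each slot of epoch $m+2$ as it ends. The error probabilities are summable, so almost surely he makes finitely many errors.

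\textit{Leakage Analysis}: Add all ciphertexts to $\mathbf{Z}$, and let $\mu$ be the joint law of $\mathbf{Z}$ and all keys. Let $\mathcal{G}_{k,m}$ be the event (\ref{good}) for epoch $m$. It is determined by $\mathbf{Z}$. Let $\Psi_m$ be the Markov kernel that performs the replacement of Lemma 1(c) in epoch $m$.

The ciphertexts, the other epochs' key layers and Eve's noise in the other epochs are independent of the key layer and the noise of epoch $m$. We may therefore count them as Eve's private randomness in Lemma 1. They determine the codewords of epoch $m$, which she can subtract. The key layer of epoch $m$ then affects later inputs only through its strings. Lemma 1(c) gives $\|\Psi_m\mu-\mu\|_{\rm TV}\leq\ell_m^{-2}$. Markov kernels contract total variation. So applying finitely many $\Psi_m$ with $m\geq m_0$ changes $\mu$ by at most $\sum_{m\geq m_0}\ell_m^{-2}$.

Let $\mathcal{D}$ be the set of users for which Eve is deficient. The functions $\Delta_t$ are uniformly Lipschitz in $\pi$, and $\Pi_k$ is compact. Hence (\ref{def}) gives, almost surely, a $\delta_0>0$ such that
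\[
\min_{\pi\in\Pi_k}\sum_{t\leq T}\Delta_t(\pi)\geq\delta_0T\quad\text{for all large $T$ and all }k\in\mathcal{D}.
\]
The time before epoch $m$ is $o(n_m)$, and $1/i_m\to0$. Thus the event $\Gamma$ that $\mathcal{G}_{k,m}$ holds for all $k\in\mathcal{D}$ and $m\geq m_0$ has probability tending to one as $m_0\to\infty$.

Let $\mathcal{A}$ be $w$-sparse and contained in epochs $m_0+2$ and later. Perform the replacement in the epochs whose keys it uses. On $\Gamma$, the relevant keys are now independent and uniform given $\mathbf{Z}$. The same is true of the pads, and hence of $W_{\mathcal{A}}$, which is ciphertext XOR pad. The distance in (\ref{secure}) is therefore at most
\[
\Pr(\Gamma^c)+\sum_{m\geq m_0}\ell_m^{-2},
\]
uniformly in $\mathcal{A}$. This tends to zero. $\square$

\subsection{A note about necessity}
Fix a user $k$. We consider four classes of channels, in which the stated property holds at all times.
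\begin{itemize}
\item[(i)] Eve is noiseless: $F_t=0$.
\item[(ii)] Eve observes the inputs of all users other than $k$ exactly. This includes $K=1$, and corresponds to the leakage conditioned on the other user's codeword in \cite{shah1}.
\item[(iii)] User $k$ is orthogonal to the others at Bob: $\bH_j^T\bH_k=0$ for $j\neq k$.
\item[(iv)] Eve has one real antenna: $\operatorname{rank}G_t\leq1$.
\end{itemize}

\textit{Theorem 3}: Consider schemes with $R_k>0$. In (a) and (b), assume one of (i)--(iv), and allow the scheme to be designed for the given Eve.
\begin{itemize}
\item[(a)] Suppose $(G_t,F_t)$ is a deterministic sequence that is not deficient for $k$. Then there is a sublinear $w$ for which no scheme makes user $k$ $w$-secure.
\item[(b)] Suppose $(G_t,F_t)$ is stationary, ergodic, independent of the messages, the users' randomness and the noises, and not deficient for $k$. Then Eve can decode each message of user $k$ with Bob's error probability.
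\item[(c)] If $w$ is not sublinear, no scheme makes user $k$ $w$-secure against every deficient Eve.
\end{itemize}

\textit{Proof}: We first reduce to point masses. In case (i), $\Delta_t(\pi)\geq\pi_S\Delta_t(S)$ for every $S$. In case (ii), $q_t(v)$ is finite only if $v$ is supported on user $k$, so $\Delta_t(\pi)=\Delta_t(\{k\})$. In case (iii), $|\bH_Sv|\geq|\bH_kv_k|$, so $\Delta_t(\pi)\geq\Delta_t(\{k\})$.

In case (iv), suppose $\pi\in\Pi_k$ is not a point mass. The form $\sum_S\pi_S|\bH_Sv|^2$ then has rank at least two, because every $\bH_j$ is nonzero. Since $q_t$ vanishes on a hyperplane, $\Delta_t(\pi)$ is at least the second largest eigenvalue of this form, and (\ref{def}) holds at $\pi$. So in all four cases, if (\ref{def}) fails, it fails at a single set $S\ni k$.

Next we recall the comparison of Gaussian experiments \cite{hansen}. Suppose that $Gv+Ff=0$ implies $|Av|\leq|f|$. Then $f\mapsto-Av$ is a well-defined contraction on a subspace, and it extends to a contraction $B$. The map $(v,f)\mapsto Av+Bf$ vanishes on the kernel of $[G\ F]$. So $Ax+BN'$ is a linear function of $Gx+FN'$. Adding independent noise of covariance $I-BB^T$ produces $Ax$ in standard noise.

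Give Eve the extra output $Z''(t)=\sqrt{\Delta_t(S)}\,x(t)+N''(t)$, with independent standard noise. Since
\[
q_t(v)+\Delta_t(S)|v|^2\geq|\bH_Sv|^2,
\]
she can now produce $\bH_Sx(t)$ in standard noise. She runs independent copies of the encoders outside $S$ and adds their contribution. The result has the same joint law with the messages of user $k$ as Bob's output, so she decodes them as well as he does.

In (b), the ergodic theorem gives $\Delta_t(S)=0$ almost surely. Then $Z''$ is pure noise, which proves (b).

Now take deterministic matrices. Let $T$ be the end of a slot, and put $\varepsilon=T^{-1}\sum_{t\leq T}\Delta_t(S)$. Using $\ln(1+z)\leq\sqrt z$ and the Cauchy--Schwarz inequality,
\[
I(x^T;Z''^{\,T})\leq\sum_{t\leq T}\frac d2\log\Big(1+\frac{\Delta_t(S)\,\mathbb{E}|x(t)|^2}{d}\Big)\leq C\sqrt{\varepsilon}\,T,
\]
where $C$ depends only on $d$ and the powers. Consider sets $\mathcal{A}$ that end by time $T$ and whose first slot tends to infinity. Fano's inequality, applied slot by slot, gives for the messages of user $k$
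\begin{equation}
H(W_{\mathcal{A}}|\mathbf{Z})\leq C\sqrt{\varepsilon}\,T+o\big(H(W_{\mathcal{A}})\big). \label{conv}
\end{equation}

For (a), the lower limit of $\varepsilon$ is zero also along the ends of slots. Choose slots $s_m$, $m\geq2$, with $s_{m+1}\geq4s_m$, at whose ends $\varepsilon\leq m^{-4}$. Let $\mathcal{A}_m$ be the last $\lceil s_m/m\rceil$ slots up to $s_m$. The function $w(\ell)=1+|\bigcup_m\mathcal{A}_m\cap[1,\ell]|$ is sublinear. The entropy $H(W_{\mathcal{A}_m})$ has order $s_m^2/m$, while $\sqrt\varepsilon\,T=O(s_m^2/m^2)$. By (\ref{cont}) and (\ref{conv}), the distance in (\ref{secure}) tends to one.

For (c), let $w(\ell)\geq a\ell$ for infinitely many $\ell$, where $0<a\leq1$. For these $\ell$, the set $(\ell,\ell+a\ell]$ is $w$-sparse and eventually has entropy at least $aR_k\ell^2/2$. Let Eve see nothing at multiples of an integer $m$, and see $x(t)$ exactly at all other times. She is deficient, and $\varepsilon\leq h^2/m$. For large $m$, (\ref{cont}) and (\ref{conv}) rule out (\ref{secure}). $\square$

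\subsection{A note about memoryless eavesdroppers}
In the Gaussian model, call Eve \emph{memoryless} if the pairs $(G_t,F_t)$ are i.i.d. and chosen independently of her observations. This includes every fixed channel. For a discrete memoryless MAC, a memoryless Eve is any channel $p(z|x_1,\ldots,x_K)$. Definitions 1 and 2 then apply without the power constraint.

\textit{Theorem 4}: Take either the Gaussian MAC of Section II or a discrete memoryless MAC whose Shannon region has nonempty interior. For every $R$ in the Shannon region and every sublinear $w$, there is one scheme of rate $R$ with the following property. Given any memoryless Eve, let $\mathcal{D}$ be the set of users $k$ that are $w$-secure against her under some scheme with $R_k>0$. Then $\mathcal{D}$ is $w$-secure under this one scheme. In the Gaussian case, the scheme also has the property in Theorem 2.

\textit{Proof}: A \emph{test} for user $k$ consists of a block length, two laws for the input block of user $k$, and one law for the input block of each other user. We require that Bob can distinguish the two alternatives with both error probabilities below $0.01$. The test \emph{succeeds} if Eve's two output laws are at total variation distance less than $0.01$.

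Every $k\in\mathcal{D}$ has a successful test. Take the scheme that protects it up to a late slot, and condition on the first bit of its message in that slot.

A countable list of tests, independent of Eve, is enough. In the discrete case take rational probabilities. In the Gaussian case, first add Gaussian noise of small rational variance to the inputs. This changes Bob's output laws arbitrarily little. It does not increase Eve's distance, since she can simulate the added noise. Then approximate the original input laws weakly by laws with finitely many rational atoms and rational weights. With the added noise, the approximation holds in total variation.

Modify the scheme of Theorem 2 as follows. In an epoch with $i_m=i$, set aside a fraction $\tau_i$ of each slot, on which neither codewords nor $U$ are sent. On these uses, run each of the first $i$ tests $n'$ times, independently, with $n'$ proportional to $n_m$. In each run the tested user selects its alternative by a uniform bit.

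Fix one test. Except with exponentially small probability, Bob gets at most $0.02n'$ of its bits wrong. Colour the binary words greedily so that words within distance $0.04n'$ have different colours. The colour of the true word takes at most $n'/4$ bits and lets Bob correct the errors.

If the test succeeds, Eve's channel from each bit is a degraded version of an erasure channel with erasure probability $0.99$. Except with exponentially small probability, this channel erases at least $0.98n'$ bits. By the leftover hash lemma (\ref{lhl}), a random Toeplitz hash to $\lfloor n'/2\rfloor$ bits is exponentially close to uniform, given her outputs, the colour and the seed. All other tests and layers use independent randomness.

The colours and seeds are sent in the next epoch as part of the strings. The key of user $k$ is the XOR of the keys from all its tests and, in the Gaussian case, from Lemma 1. These are first cut to a common length proportional to $n_m$. If one component can be replaced by a fresh uniform string, so can the XOR.

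Take $\tau_i\to0$ small enough for the power constraints and for the longer strings to fit. The rates still tend to $R$, and removing a vanishing fraction of the times does not affect (\ref{def}). The rest of the proof of Theorem 2 applies. In the discrete case we omit $U$ and use ordinary random codes with time sharing. $\square$

\section{Conclusions}
For independent uniform messages, any prescribed sublinear number of slots can be hidden at Shannon capacity by a scheme that knows nothing about the eavesdropper. On the Gaussian MAC this holds against all deficient eavesdroppers, including adaptive ones, and deficiency is the exact condition in the classes of Theorem 3. Against memoryless eavesdroppers, knowing the channel does not enlarge the set of users that can be protected.

The guarantees are asymptotic. The time at which they take effect depends on Eve, the key rates are very small, and Lemma 1 uses large peak amplitudes. We have not found an explicit necessary and sufficient condition for a general noisy multi-antenna eavesdropper.

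\appendix
\subsection*{Proof of Lemma 1}
Decreasing $\delta$ strengthens the lemma, so assume $\delta\leq\min_k\|\bH_k\|^2$. We will take a parameter $\Lambda$ large and then $n$ large. Constants, including those in $O(\cdot)$, depend on $\bH,\delta,\eta$ but not on $\Lambda$ or $n$. ``With high probability'' means outside an event of probability exponentially small in $n$. The exponent may depend on $\Lambda$ but not on Eve.

We use the leftover hash lemma in the following form \cite{bbcm}, \cite{dodis}. Suppose an event $\mathcal{E}$ satisfies $\mathbb{E}\max_x\Pr(\mathcal{E},X=x\,|\,V)\leq2^{-y}$. Let $\key$ be a $z$-bit Toeplitz hash of $X$ with an independent uniform seed. Then replacing $\key$ by a fresh uniform string on $\mathcal{E}$ changes the law of $(V,\text{seed},\key)$ by at most
\begin{equation}
2^{-(y-z)/2}. \label{lhl}
\end{equation}

\textit{Step 1: Finitely many patterns.}
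Choose $\rho>0$ so that
\begin{equation}
\big||\bH_S(u+\zeta)|^2-|\bH_Su|^2\big|\leq\delta/16\quad\text{whenever }|u|\leq1,\ \|\zeta\|_\infty\leq2\rho. \label{rho}
\end{equation}
A \emph{label} is a pair $(u,b)$. Here $u$ belongs to a fixed finite subset of the unit ball that is $\rho$-dense in the maximum norm, and $b$ is a multiple of $\delta/8$ in $[0,h^2+\delta]$. Let $L$ be the number of labels, and put $\beta=\delta/(2h^2L)$. Time $t$ \emph{admits} $(u,b)$ if some $v$ satisfies $\|v-u\|_\infty\leq\rho$ and $q_t(v)\leq b$. A label is \emph{frequent} if at least $\beta n$ times admit it.

Suppose $\mathcal{G}_k$ holds, and let $\pi\in\Pi_k$. At least $\delta n/(2h^2)$ times have $\Delta_t(\pi)\geq\delta/2$. By rounding the maximizer and its cost, each of them admits a label with
\[
\sum_S\pi_S|\bH_Su|^2-b\geq\delta/4 .
\]
One of these labels is frequent. This holds for every $\pi$. By the minimax theorem, there is a distribution on the frequent labels under which $|\bH_Su|^2-b$ has mean at least $\delta/4$ for every $S\ni k$.

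Fix an integer $r$ with $r\delta\geq\max\{128,\,8L(h^2+\delta)\}$, and round this distribution to multiples of $1/r$. The means remain at least $\delta/8$. Together with (\ref{rho}), this gives frequent labels $(u_1,b_1),\ldots,(u_r,b_r)$ such that
\begin{equation}
\sum_{l=1}^r|\bH_S(u_l+\zeta_l)|^2\geq\sum_{l=1}^rb_l+8\quad\text{for all }S\ni k\text{ and }\|\zeta_l\|_\infty\leq2\rho. \label{pattern}
\end{equation}
Call any $r$-tuple of labels satisfying (\ref{pattern}) a \emph{pattern for $k$}, and call $\sum_lb_l$ its \emph{cost}. Taking $q_t\equiv0$ shows that every user has a pattern.

\textit{Step 2: Cells.}
Put $\alpha=\beta^r/(4r)$. A \emph{family} is a collection of $\lfloor n/r\rfloor$ disjoint ordered $r$-tuples of distinct times. We claim that a constant number $D$ of families can be chosen with the following property. For any sets $I_1,\ldots,I_r$ of at least $\beta n$ times each, some family has at least $\alpha n$ tuples in $I_1\times\cdots\times I_r$.

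To see this, cut a uniformly random permutation of the times into consecutive tuples. For fixed sets and large $n$, the expected count is at least $2\alpha n$. A transposition changes the count by at most two. By the bounded differences inequality for permutations \cite{mcdiarmid}, the count is below $\alpha n$ with probability at most $e^{-c_0n}$, for a constant $c_0>0$. Take $D>r/c_0$ independent permutations. A union bound over the at most $2^{rn}$ choices of sets proves the claim.

A \emph{type} consists of a user, called its \emph{owner}, a pattern for that user, and one of the $D$ families. Number the types $1,\ldots,J$, and let $B_j$ be the cost of the pattern of type $j$. A \emph{cell} of type $j$ is a tuple of its family, tagged with $j$. There are at most $Jn$ cells. Cells of one type are disjoint, so each cell meets at most $rJ$ cells.

By Step 1 and the claim, on $\mathcal{G}_k$ some type owned by $k$ has at least $\alpha n$ cells $(t_1,\ldots,t_r)$ in which each $t_l$ admits the $l$th label of the pattern. Take the first such type, and call these cells \emph{suitable}. They are determined by Eve's view.

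\textit{Step 3: The signals.}
Fix $\sigma>0$ with $4\sigma^2d\leq\eta$ and $\sigma^2h^2(B_j+6)\leq1$ for all $j$. Define
\begin{equation}
p=e^{-\Lambda-(B_J+2)\Lambda^{2J}/2},\qquad a_j=p\,e^{(B_j+2)\Lambda^{2j}/2},\qquad \epsilon_j=e^{-\Lambda^{2j-1}}. \label{probs}
\end{equation}
For large $\Lambda$, all of these are at most $e^{-\Lambda}$. Also $\log(1/p)=O(\Lambda^{2J})$.

The users act independently of one another, and independently on different cells. On a cell of type $j$, the owner \emph{fires} with probability $a_j$, \emph{marks} with probability $p$, and otherwise does nothing. Every other user fires with probability $\epsilon_j$.

A user that fires $(t_1,\ldots,t_r)$ adds, at each time $t_l$, its own coordinates of $\Lambda^j(u_l+\zeta_l)$. The $\zeta_l$ are uniform on $[-2\rho,2\rho]^d$, independently for each cell and each $l$, and each user draws its own coordinates. Marking adds nothing to the signal. The signal $U(t)$ is the sum of these impulses and $\sigma\xi(t)$, where the $\xi(t)$ are independent standard normal vectors.

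Let $A_k$ be the set of cells that user $k$ owns and either fires or marks. Let $M_k\subset A_k$ be the marked ones.

We have $|U(t)|^2\leq2\sigma^2|\xi(t)|^2+O(\Lambda^{2J})\chi_t$, where $\chi_t$ indicates that some fired cell contains $t$. The first term has mean at most $\eta/2$, and $\mathbb{E}\chi_t=O(e^{-\Lambda})$. The sum of $\chi_t$ over $I$ depends on at most $J|I|$ cells, each of which changes it by at most $r$. For large $\Lambda$, the chi-square tail bound and the bounded differences inequality give (a). Likewise, with high probability only $O(e^{-\Lambda})n$ cells are fired or marked by anyone.

\textit{Step 4: Bob recovers the marks.}
Write $Y'(t)=\bH U(t)+N(t)$. Its Gaussian part $\nu(t)=\sigma\bH\xi(t)+N(t)$ has covariance at most $(1+\sigma^2h^2)I$. Given $A=\bigcup_kA_k$, Bob declares $\gamma\in A$ marked if no other cell of $A$ meets $\gamma$ and $|Y'(t)|\leq\sqrt\Lambda$ for all $t\in\gamma$.

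He misses a mark only if another cell of $A$ meets it, or someone fires a cell that meets it, or $|\nu(t)|>\sqrt\Lambda$ at one of its times. So a given cell is marked and missed with probability $O(pe^{-c'\Lambda})$, for a constant $c'\in(0,1]$.

Now consider a false declaration on a cell $\gamma$ of type $j$. Its owner $k$ has fired it. No other cell of $A$ meets $\gamma$, so any other cell meeting $\gamma$ is fired only by non-owners. There are two cases.

In the first case, such a fired cell has type greater than $j$. By (\ref{probs}), this has probability
\[
O(a_j\epsilon_{j+1})=O\big(p\,e^{(B_j+2)\Lambda^{2j}/2-\Lambda^{2j+1}}\big)=O(pe^{-\Lambda}).
\]

In the second case, all other impulses on $\gamma$ have total size $O(\Lambda^{j-1})$. Let $S\ni k$ be the set of users that fire $\gamma$. By (\ref{pattern}), their impulses reach Bob with energy at least $(B_j+8)\Lambda^{2j}$. For large $\Lambda$, the declaration then requires
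\[
\sum_{t\in\gamma}|\nu(t)|^2\geq(B_j+7)\Lambda^{2j}.
\]
By the choice of $\sigma$, this is no more likely than a chi-square variable of fixed dimension exceeding $(B_j+6)\Lambda^{2j}$. The second case therefore has probability at most $a_je^{-(B_j+5)\Lambda^{2j}/2}\leq pe^{-\Lambda}$.

The expected number of wrong cells is thus at most $Cpe^{-c'\Lambda}n$, for a constant $C$. The variables of one cell, or the noise at one time, affect boundedly many decisions. So with high probability at most $s=\lceil2Cpe^{-c'\Lambda}n\rceil$ cells are wrong.

Colour the sets of cells greedily so that two sets at Hamming distance at most $2s$ have different colours. At most $(eJn/2s)^{2s}$ colours are needed. For large $\Lambda$ and $n$, a colour takes at most
\begin{equation}
O(\Lambda^{2J}e^{-c'\Lambda})\,pn\leq\alpha pn/16 \label{colour}
\end{equation}
bits. The colour of $M_k$ lets Bob correct his errors.

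Put $\kappa=\alpha p/8$. The key $\key_k$ is a random Toeplitz hash, to $\lfloor\kappa n\rfloor$ bits, of the indicator vector of $M_k$ within $A_k$. The string $\Theta_k$ consists of $A_k$, the colour of $M_k$ and the seed. With high probability it takes $O(\Lambda e^{-\Lambda})n\leq\eta n$ bits. Otherwise a fixed string is sent. This proves (b). In proving (c), we give Eve the full strings in either case.

\textit{Step 5: Many marks could have been impulses.}
Fix $k$ and condition on Eve's private randomness. Let $V^+$ consist of her observations, all the sets $A_i$, and the sets $M_i$ for $i\neq k$. Put $\omega(t)=(\xi(t),N'(t))$, and choose a constant $R_0$ with $\Pr(|\omega(t)|>R_0)\leq\alpha/8$. Call a suitable cell \emph{free} if nobody fires it and $|\omega(t)|\leq R_0$ at all its times.

With high probability, at most $\alpha n/4$ times have $|\omega(t)|>R_0$, and at most $\alpha n/4$ cells are fired. Suitable cells are disjoint, so on $\mathcal{G}_k$ at least $\alpha n/2$ of them are then free.

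Condition on all firings, impulses and noises. These determine Eve's observations and the free cells. The cells that their owners did not fire are still marked independently, each with probability at least $p$. Let $\mathcal{E}$ be the event that $\mathcal{G}_k$ holds and at least $\alpha pn/4$ free cells are marked. By the Chernoff bound, $\Pr(\mathcal{G}_k\setminus\mathcal{E})$ is exponentially small.

We claim that for every set $M$ of cells and every measurable set $\mathcal{O}$,
\begin{equation}
\Pr(\mathcal{E},\,M_k=M,\,V^+\in\mathcal{O})\leq2^{-\alpha pn/4}\Pr(V^+\in\mathcal{O}). \label{minent}
\end{equation}
For $Q\subset M$, let $\mathcal{E}_Q$ be the event that $\mathcal{G}_k$ holds, $M_k=M$, $V^+\in\mathcal{O}$, and all cells of $Q$ are free. It is enough to show
\begin{equation}
\Pr(\mathcal{E}_Q)\leq\Pr(M_k=M\setminus Q,\,V^+\in\mathcal{O}). \label{switch}
\end{equation}
Indeed, the events on the right are disjoint as $Q$ varies, while each outcome on the left of (\ref{minent}) belongs to at least $2^{\alpha pn/4}$ of the events $\mathcal{E}_Q$.

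To prove (\ref{switch}), we may assume that $Q$ is nonempty and that its cells have a single type $j$ owned by $k$. Condition on all variables of the cells outside $Q$, and compare two configurations.
\begin{itemize}
\item In the first, every cell of $Q$ is marked and nobody fires it. This has probability at most $p^{|Q|}$.
\item In the second, all $K$ users fire every cell of $Q$. This has probability $(a_j\epsilon_j^{K-1})^{|Q|}$.
\end{itemize}
The sets $A_i$, and the sets $M_i$ for $i\neq k$, are the same in both. Let $\Omega$ be the set of sequences $\omega$ for which the first configuration produces $\mathcal{E}_Q$.

Run Eve's strategy in the first configuration. At a time $t$ in a cell of $Q$, let $(u,b)$ be the corresponding label. Choose $(v,f)$ of least norm subject to
\[
\|v-u\|_\infty\leq\rho,\qquad |f|^2\leq b,\qquad G_tv+F_tf=0 .
\]
Such a pair exists when $\omega\in\Omega$. If none exists, take $(u,0)$. The pair depends only on $\omega(1),\ldots,\omega(t-1)$.

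Introduce $y(t)\in[0,1]^d$ at these times. Define the variables of the second configuration by
\begin{equation}
\zeta(t)=v-u+\Lambda^{-j}y(t),\qquad\tilde\xi(t)=\xi(t)-y(t)/\sigma,\qquad\tilde N'(t)=N'(t)+\Lambda^jf, \label{map}
\end{equation}
and leave $\omega$ unchanged at other times. For $\Lambda\geq1/\rho$ we have $\|\zeta(t)\|_\infty\leq2\rho$, so these are valid impulses.

Let $\omega\in\Omega$. At each modified time the input changes by $\Lambda^jv$, and Eve's output changes by $\Lambda^j(G_tv+F_tf)=0$. By induction on $t$, she makes the same choices and sees the same outputs in both configurations. So $V^+$ is unchanged, while $M_k$ becomes $M\setminus Q$.

At each modified time, (\ref{map}) is an invertible affine map of $(\omega(t),y(t))$. Its determinant has absolute value $\Lambda^{-jd}$, and its shift depends only on earlier times. Hence the whole map is injective, and by Fubini's theorem it multiplies Lebesgue measure by $\Lambda^{-jdr|Q|}$.

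Each $\zeta(t)$ has density $(4\rho)^{-d}$. On $\Omega$ we have $|\omega(t)|\leq R_0$ at the modified times, and the values $|f|^2$ in one cell sum to at most $B_j$. So the Gaussian density is multiplied by at least $e^{-B_j\Lambda^{2j}/2-O(\Lambda^j)}$ per cell. Thus the probability of the second configuration together with the image of $\Omega\times[0,1]^{dr|Q|}$ is at least that of the first together with $\Omega$, multiplied by the $|Q|$th power of
\[
\frac{a_j}{p}\,\epsilon_j^{K-1}\,(4\rho\Lambda^j)^{-dr}\,e^{-B_j\Lambda^{2j}/2-O(\Lambda^j)}
=e^{\Lambda^{2j}-O(\Lambda^{2j-1})}.
\]
This factor is at least one for large $\Lambda$. Averaging over the variables outside $Q$ proves (\ref{switch}), and hence (\ref{minent}).

\textit{Step 6: The keys.}
By (\ref{minent}) and (\ref{colour}), the hypothesis of (\ref{lhl}) holds for $M_k$, given $V^+$ and the colour of $M_k$, with $y=3\alpha pn/16$. The key has at most $\alpha pn/8$ bits. The other users' strings and keys are functions of $V^+$ and of independent seeds. Hence replacing $\key_k$ on $\mathcal{G}_k$ changes the law of $(V,\key_1,\ldots,\key_K)$ by at most
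\[
\Pr(\mathcal{G}_k\setminus\mathcal{E})+2^{-\alpha pn/32}.
\]
Each replacement is a Markov kernel, because $\mathcal{G}_k$ is determined by $V$. Performing all $K$ replacements therefore changes the law by at most the sum of these bounds. The sum is exponentially small, uniformly in Eve's strategy, which proves (c). $\square$

\end{document}
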